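# Sharp Corruption–Sample Tradeoffs for Sparse Latent Variable Models, and a Computational Gap between Adaptive and Oblivious Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples an efficient algorithm needs to find the $s$-sparse direction of a Gaussian latent variable model in $\mathbb R^d$, with no initial estimate, when an $\epsilon$ fraction of the data is corrupted. The rate $\epsilon$ may be a small constant or may vanish at any speed. Let $D=\min\{s^2,d\}$. For every model with one sub-Gaussian hidden direction and generative exponent $k\ge2$, the answer up to logarithms is
$$D^{k/2}+\epsilon^2D^{t/2},$$
where $t\in\{k,k+1,k+2\}$ is determined by a parity and a sign. We give a polynomial-time algorithm and matching low-degree and statistical query lower bounds. For $k=1$ the answer depends on the adversary. Sparse mean estimation takes $s+\epsilon^2D$ samples if the outliers are chosen without seeing the data, and $s+\min\{\epsilon^2s\sqrt D,\epsilon d\}$ otherwise, again with matching low-degree bounds. Thus adaptivity can raise the computational sample complexity polynomially while leaving the statistical one unchanged.

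## 1 Introduction

Finite sample guarantees for the Expectation Maximization (EM) algorithm were given by Balakrishnan, Wainwright and Yu (2017), and for sparse parameters by Wang et al. (2015). Wang, Guo, Li and Xu (2020) made sparse gradient EM resistant to outliers by trimming each coordinate of the gradient. Their error bound has order $\sqrt s\,(\epsilon\log(nd)+\sqrt{\log d/n})$. They observed that a polynomially small amount of corruption therefore costs nothing.

Their method needs a start close to the truth, and its bound is informative only for $\epsilon\lesssim1/\sqrt s$. They asked how to relax the initialization and how to reach richer models. Without a warm start, the main cost is the sample size at which efficient estimation becomes possible at all. This raises the question: **for a given latent variable model, how much corruption is free, and how many additional samples does each further amount cost?**

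We answer it for models in which the data depend on one hidden direction and are standard Gaussian in all others. The class contains symmetric Gaussian mixtures, symmetric mixtures of regressions, single-index models with arbitrary links, and non-Gaussian component analysis. Let $\zeta_k$ be the first nonzero conditional Hermite moment of the hidden coordinate, and let $D=\min\{s^2,d\}$. Up to logarithms, the results are as follows.

| Model | Samples | Corruption is free up to |
|---|---|---|
| $k$ even, $\zeta_k$ somewhere positive | $D^{k/2}$ | a constant |
| $k\ge3$ odd | $D^{k/2}+\epsilon^2D^{(k+1)/2}$ | $D^{-1/4}$ |
| $k$ even, $\zeta_k\le0$ | $D^{k/2}+\epsilon^2D^{(k+2)/2}$ | $D^{-1/2}$ |
| $k=1$, oblivious outliers | $s+\epsilon^2D$ | $\sqrt{s/D}$ |
| $k=1$, adaptive outliers | $s+\min\{\epsilon^2s\sqrt D,\epsilon d\}$ | $\max\{D^{-1/4},s/d\}$ |

Our contributions are these.

1. One polynomial-time algorithm attains the first three rows and the last, against adaptive outliers and for all $1\le s\le d$ (Theorem 1). A second algorithm attains the fourth row (Theorem 2).
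2. The first four rows are optimal for each model in the class, even against i.i.d. outliers (Theorem 3).
3. The last row is optimal for sparse mean estimation (Theorem 4). For example, take $s=d^{2/3}$ and $\epsilon=d^{-1/6}$. Then $\tilde O(d^{2/3})$ samples suffice in polynomial time against oblivious outliers, and in exponential time against adaptive ones. The computational threshold against adaptive outliers is $d^{5/6}$.

Optimality refers to low-degree polynomials and statistical queries, as specified in the theorems. The goal throughout is an arbitrarily small constant error. The proofs are in the appendices.

## 2 Related Work

For clean data, Damian et al. (2024) introduced the generative exponent and established the threshold $d^{k/2}$. Chen et al. (2025) obtained the sparse threshold $s^k$. Das, Chatterjee and Batra (2026) allow corrupted covariates for a class of non-monotone links. We know of no earlier sharp tradeoff with corrupted covariates for $k\ge3$.

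Some cases with $k\le2$ are understood. Balakrishnan, Du, Li and Singh (2017) solve robust sparse mean estimation and sparse PCA with $\tilde O(s^2)$ samples at constant $\epsilon$. For the mean with $s\ll\sqrt d$, hardness results are due to Diakonikolas, Kane and Stewart (2017) and, with the factor $\epsilon^2$, to Brennan and Bresler (2020). Diakonikolas, Hopkins, Pensia and Tiegel (2024) certify sparse singular values. This lets them estimate a covariance from $\tilde O(\epsilon^2d^{2+2\gamma}+d^{1+\gamma})$ samples in time $n^{O(1/\gamma)}$. Our Lemma 7 plays the role of their certificate at every degree, and loses only logarithms.

Canonne et al. (2023) separate adaptive from oblivious outliers for mean *testing*, and their separation is information-theoretic. Blanc and Valiant (2025) show that the two adversaries are equivalent up to a polynomial increase in sample size. Our separation concerns estimation and is purely computational. We are not aware of an earlier one of this kind.

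We use several existing ideas.

- Iterative down-weighting comes from Xu, Caramanis and Mannor (2010) and Diakonikolas et al. (2016). The sparsity constraints follow Diakonikolas et al. (2022).
- Removing diagonal terms and rearranging tensor indices follows Ge and Ma (2015) and Hopkins, Shi and Steurer (2015).
- Filtering by the spectrum and row sums of a Gram matrix is from Canonne et al. (2023).
- Theorem 3 builds on moment matching (Diakonikolas, Kane and Stewart 2017; Diakonikolas, Kong and Stewart 2019) and on the correlation argument of Feldman et al. (2017).
- The final calculation for Theorem 4 is of the type used for planted sparse vectors (d'Orsi et al. 2020; Mao and Wein 2021).

## 3 Preliminaries

Let $(Y,Z)\sim P$, where $Z$ is a real latent variable and $Y$ is an observed response, possibly constant. Let $V\sim\mathcal N(0,I_d)$ be independent of them, and let $\beta^*$ be a unit vector with at most $s$ nonzero entries. A clean sample is $(X,Y)$ with
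$$X=Z\beta^*+(I-\beta^*\beta^{*T})V.\tag{1}$$
The law $P$ is fixed, while $s,d,\epsilon$ vary.

Write $h_j$ for the monic Hermite polynomials. Write $H_j(x)$ for the symmetric tensor with $\langle H_j(x),v^{\otimes j}\rangle=h_j(\langle x,v\rangle)$ for all unit $v$. In model (1), $\mathbb E[H_j(X)\mid Y,Z]=h_j(Z)\beta^{*\otimes j}$.

**Definition 1 (exponents).** Let $\zeta_j(Y)=\mathbb E[h_j(Z)\mid Y]$. The generative exponent $k$ is the least $j\ge1$ for which $\zeta_j$ is not almost surely zero. The robust exponent is
$$t=\begin{cases}k&\text{if $k$ is even and }\Pr(\zeta_k>0)>0,\\ k+1&\text{if $k$ is odd},\\ k+2&\text{if $k$ is even and $\zeta_k\le0$ almost surely.}\end{cases}$$

**Assumption 1.** $Z$ is sub-Gaussian and $k<\infty$. The learner can evaluate a function $T$ with $|T|\le1$ and $\lambda:=\mathbb E[T(Y)h_k(Z)]>0$. If $t=k$, then also $T\ge0$.

Such a $T$ always exists: take $\mathbf 1\{\zeta_k>0\}$ if $t=k$, and $\operatorname{sign}\zeta_k$ otherwise. It satisfies
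$$\mathbb E[T(Y)H_k(X)]=\lambda\beta^{*\otimes k}.\tag{2}$$
Our upper bounds use only (2) and the marginal law of $X$.

**Definition 2 (corruption).** An *adaptive* adversary sees $n$ clean samples and replaces at most $\epsilon n$ of them arbitrarily. An *oblivious* adversary may know $\beta^*$, but chooses the positions and the new values independently of the clean samples.

**Definition 3 (relaxation).** Consider variables $v,\xi\in\mathbb R^d$ and $b\in\mathbb R^n$, with the equations
$$\|v\|^2=1,\qquad \xi_a^2=\xi_a,\qquad \xi_av_a=v_a,\qquad\textstyle\sum_a\xi_a=s.$$
Let $\mathcal M$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $4t$ that map $1$ to $1$, are nonnegative on squares, and vanish on multiples of the equations. To make $\mathcal M$ compact, we also bound the absolute value on each monomial by a large fixed power of $nd$.

Linear optimization over $\mathcal M$ is a semidefinite program of size $(nd)^{O(k)}$. As usual, we ignore its exponentially small numerical error.

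**Definition 4 (restricted algorithms).** Two laws $\mathbb P,\mathbb Q$ of the data are *$\Delta$-indistinguishable* if
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le0.1\sqrt{\operatorname{Var}_{\mathbb Q}f}$$
for every polynomial $f$ of degree at most $\Delta$ in $x_1,\dots,x_n$, with coefficients that are square-integrable functions of $y_1,\dots,y_n$. The oracle $\mathrm{VSTAT}(n)$ answers a $[0,1]$-valued query of mean $p$ with error at most $\max\{1/n,\sqrt{p(1-p)/n}\}$.

Constants $c,C>0$ depend only on $P$, $T$ and the target accuracy. The symbol $\ell$ stands for a factor $C\log^C(nd)$. All three may change between occurrences.

## 4 Trimmed Score Maximization Algorithm

Put $u_i=\langle x_i,v\rangle$. By (2), the score $T(y_i)h_k(u_i)$ has mean $\lambda\langle\beta^*,v\rangle^k$, so it is natural to maximize its sum over $v$.

Outliers can attack in two ways. They can have large positive scores in a wrong direction. The maximizer then exposes them, and they can be trimmed. They can also have large negative scores at $\beta^*$, which the algorithm may never examine. To prevent the second attack, we make the score bounded below.

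If $t=k$, it already is. Otherwise we use the inequality $\kappa u^{2k-t}+u^t/\kappa\ge2|u|^k$. Adding the Hermite versions of these two terms bounds the score below by $-O(\kappa)$, so we can afford $\kappa\approx1/\epsilon$. The term of degree $t$ then contributes noise $\epsilon D^{t/4}/\sqrt n$, which explains the table.

One obstacle remains. For dense $v$, aligning $v$ with a single clean sample makes $u^t$ too large. We therefore replace this term by a rational function, written as a maximum over an auxiliary variable $b_i$.

For target error $\eta$, let $\delta=\min\{\lambda,1\}\eta^2/120$ and $R=C\sqrt{d\log(nd)}$. The score of sample $i$ is $\phi_i=f_i+\pi_i$. If $t=k$, set $f_i=T(y_i)h_k(u_i)$, $\pi_i=0$ and $\kappa=1$. If $t>k$, set $q=t/2$ and
$$f_i=T(y_i)h_k(u_i)+\kappa\,h_{2k-t}(u_i)\mathbf 1\{2k>t\},$$
$$\pi_i=5\big[2b_ih_q(u_i)-b_i^2(\kappa+R^{t-k-2}u_i^2)\big],$$
where
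$$\kappa=\max\Big\{\frac C\delta,\ \min\Big\{\kappa_1,\frac1{\epsilon\log^k(nd)}\Big\}\Big\},\qquad \kappa_1=\begin{cases}D^{(t-k)/4}&k\ge2,\\ d&k=1.\end{cases}$$
In all cases the trimming level is $M=C\kappa\log^{k/2}(\kappa/\delta)$.

> **Algorithm 1: Trimmed Score Maximization**
> 1. Set $w_i=\mathbf 1\{\|x_i\|\le R\}$.
> 2. **Maximization step.** Find $\tilde{\mathbb E}\in\mathcal M$ maximizing $\sum_iw_i\tilde{\mathbb E}\phi_i$.
> 3. **Trimming step.** Let $\tau_i=(\tilde{\mathbb E}\phi_i-M)_+\mathbf 1\{w_i>0\}$. If $\sum_iw_i\tau_i>4\delta n$, multiply each $w_i$ by $1-\tau_i/\max_j\tau_j$ and return to step 2.
> 4. Output a top unit eigenvector $\hat\beta$ of $\tilde{\mathbb E}vv^T$.

**Theorem 1.** *Under Assumption 1, for every $\eta\in(0,1)$ there are $\epsilon_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$ and*
$$N=\begin{cases}D^{k/2}+\epsilon^2D^{t/2}&k\ge2,\\ s+\min\{\epsilon^2s\sqrt D,\ \epsilon d\}&k=1.\end{cases}$$
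*If $n\ge CN\log^C(nd)$, then against any adaptive adversary Algorithm 1 runs in time $(nd)^{O(k)}$ and satisfies $\min_\pm\|\hat\beta\pm\beta^*\|\le\eta$ with probability at least $0.9$.*

Only an upper bound on the sparsity is needed. If the sparsity is unknown, one can use the largest $s$ that the sample size allows.

For $k=1$, oblivious outliers can be handled with fewer samples. Such an outlier is independent of the clean data, so its inner product with their sum measures its projection on $\beta^*$. The next algorithm uses this to remove the outliers that are dangerous at $\beta^*$, before $\beta^*$ is known. It is intended for $n<d$, and uses $\Lambda=\ell\sqrt{nd}$ and $M=C\sqrt{\log(1/\delta)}$.

> **Algorithm 2: Trimming for Oblivious Outliers ($k=1$)**
> 1. Let $g_i=T(y_i)x_i$ and $S=\{i:\|g_i\|\le R\}$. Let $K_{ij}=\langle g_i,g_j\rangle$ for $i\ne j$, and $K_{ii}=0$.
> 2. While $\|K_{SS}\|>2\Lambda$, take a unit eigenvector $e$ of $K_{SS}$ whose eigenvalue has largest modulus, and delete one index from $S$, choosing $i$ with probability $e_i^2$.
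> 3. Let $S'=\{i\in S:|\sum_{j\in S}K_{ij}|\le2\Lambda\}$.
> 4. Output a maximizer of the concave function $\sum_{i\in S'}\min\{\langle g_i,v\rangle,M\}$ over $\|v\|_2\le1$, $\|v\|_1\le\sqrt s$.

**Theorem 2.** *For $k=1$ and an oblivious adversary, a polynomial-time algorithm has the guarantee of Theorem 1 with $N=s+\epsilon^2D$.*

We turn to lower bounds. Call $P$ *regular* if it has finite $\chi^2$ divergence from $P_Y\otimes\mathcal N(0,1)$.

**Theorem 3.** *Under Assumption 1, let $0<\epsilon\le1/2$, let $\Delta\ge2$, and suppose*
$$n\le c\,(D^{k/2}+\epsilon^2D^{t/2})/\Delta^t.$$
*There is a law $\tilde P=(1-\epsilon')P+\epsilon'Q$, with $\epsilon'\le\epsilon/100$, for which the following hold. Let $\beta^*$ be uniform among vectors with exactly $s$ nonzero entries, each $\pm s^{-1/2}$, and generate data from (1) with $\tilde P$ in place of $P$.*

1. *The $n$ samples are $\Delta$-indistinguishable from $n$ samples of $\mathcal N(0,I_d)\otimes\tilde P_Y$.*
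2. *If $P$ is regular, then every algorithm that makes at most $2^\Delta$ queries to $\mathrm{VSTAT}(n)$ and outputs a unit vector has $\mathbb E\langle\hat\beta,\beta^*\rangle^2\le0.1+1/d$, for some valid oracle.*

With probability at least $0.99$, these data contain at most $\epsilon n$ outliers, and the outliers are oblivious. For regular $P$, Fano's inequality also requires $n\gtrsim s$, which supplies the remaining term when $k=1$.

The next theorem shows that adaptive outliers are harder for the Gaussian location model, where $k=1$.

**Theorem 4.** *Let $\epsilon\le1/2$ with $\epsilon n$ an integer, let $\Delta\ge2$, and suppose*
$$\sqrt d\le s\le n\le\min\{\epsilon d,\ c\,\epsilon^2s\sqrt d/\Delta^2\}.$$
*Let $\mu\in\mathbb R^d$ have i.i.d. entries, equal to each of $\pm s^{-1/2}$ with probability $s/(2d)$ and to zero otherwise. An adaptive adversary can corrupt $n$ samples of $\mathcal N(\mu,I_d)$ so that they are $\Delta$-indistinguishable from $n$ clean samples of $\mathcal N(\mu_0,I_d)$, where $\mu_0\sim\mathcal N(0,I_d/d)$.*

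With high probability $\mu$ is $2s$-sparse and has norm $1+o(1)$. The null has a dense mean because the norm of the mean cannot be hidden once $n\gg\epsilon^2d+\sqrt d$ (Canonne et al. 2023).

An estimator would solve both testing problems. For Theorem 3, average a clipped score at $\hat\beta$ over held-out samples. For Theorem 4 with $n\ge\ell s$, keep the $2s$ largest entries of $\hat\beta$ and take the median of the projections of the data on it.

## 5 Implications for Some Specific Models

### 5.1 Corrupted Gaussian Mixture Model

For a balanced symmetric mixture with signal-to-noise ratio $r>0$, there is no response and $Z=\pm r+\mathcal N(0,1)$. Here $\zeta_1=0$ and $\zeta_2=r^2$, so $k=t=2$. A small constant fraction of outliers is free, as in robust sparse PCA, and the threshold is $\tilde\Theta(D)$.

The answer changes if the mixture has been whitened, as is natural when its common covariance is unknown. Then $Z=\pm a+\mathcal N(0,1-a^2)$ with $0<a<1$. The first three Hermite moments vanish and $\zeta_4=-2a^4$. Hence $k=4$, $t=6$, and the threshold is $\tilde\Theta(D^2+\epsilon^2D^3)$.

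### 5.2 Corrupted Mixture of Regressions and Other Links

If $X$ is standard Gaussian, then $\mathbb E\zeta_k=0$, so $\zeta_k$ takes positive values. Thus *every single-index model of even exponent tolerates a small constant fraction of outliers for free*.

The mixture of regressions $Y=\pm rZ+\mathcal N(0,1)$ has $k=2$. For this model and the spherical mixture above, Theorem 1 supplies, after scaling, the initialization assumed by Wang et al. (2020). For a link of exponent three with $s\le\sqrt d$, the threshold is $\tilde\Theta(s^3+\epsilon^2s^4)$.

### 5.3 Corrupted Linear Regression with Missing Covariates

Let $Y=r\langle X,\beta^*\rangle+\mathcal N(0,1)$ with $X\sim\mathcal N(0,I_d)$. Suppose each coordinate is missing independently with a fixed probability $p_m<1$.

Fill the gaps with fresh standard Gaussians. The filled vector is standard Gaussian and satisfies (2) with $k=1$ and $T=\operatorname{sign}$, so Theorems 1 and 2 apply. Theorem 3 also applies, since independent masking cannot help either class of algorithms.

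For $s\le\sqrt d$ the threshold is therefore $\tilde\Theta(s+\epsilon^2s^2)$. In particular, the scale $\epsilon\approx1/\sqrt s$ at which coordinatewise trimming stops working is the computational limit for $\tilde O(s)$ samples.

## 6 Conclusion

For $k\ge2$, the computational cost of corruption depends only on the degree and sign of one Hermite moment. For $k=1$ it also depends on what the adversary sees.

Three questions remain. First, for $k=1$ and $s>\sqrt d$, we proved the adaptive lower bound only for the location model. Does it hold for regression? Second, what is the sharp dependence on $\eta$ and $\lambda$? Third, what replaces the table when there are several hidden directions?

## References

- Balakrishnan, Du, Li, Singh (2017). Computationally efficient robust sparse estimation in high dimensions. COLT.
- Balakrishnan, Wainwright, Yu (2017). Statistical guarantees for the EM algorithm. Ann. Statist.
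- Blanc, Valiant (2025). Adaptive and oblivious statistical adversaries are equivalent. STOC.
- Brennan, Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. COLT.
- Canonne, Hopkins, Li, Liu, Narayanan (2023). The full landscape of robust mean testing. FOCS.
- Chen, Gittens, Tropp (2012). The masked sample covariance estimator. Inf. Inference.
- Chen, Wu, Lu, Yang, Wang (2025). Can neural networks achieve optimal computational-statistical tradeoff? ICLR.
- Damian, Pillaud-Vivien, Lee, Bruna (2024). Computational-statistical gaps in Gaussian single-index models. COLT.
- Das, Chatterjee, Batra (2026). Convex basins in single-index model loss landscapes. arXiv:2605.29497.
- Diakonikolas, Hopkins, Pensia, Tiegel (2024). SoS certificates for sparse singular values and their applications. arXiv:2412.21203.
- Diakonikolas, Kamath, Kane, Li, Moitra, Stewart (2016). Robust estimators in high dimensions without the computational intractability. FOCS.
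- Diakonikolas, Kane, Karmalkar, Pensia, Pittas (2022). Robust sparse mean estimation via sum of squares. COLT.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.
- Diakonikolas, Kong, Stewart (2019). Efficient algorithms and lower bounds for robust linear regression. SODA.
- d'Orsi, Kothari, Novikov, Steurer (2020). Sparse PCA: algorithms, adversarial perturbations and certificates. FOCS.
- Feldman, Grigorescu, Reyzin, Vempala, Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. J. ACM.
- Ge, Ma (2015). Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. RANDOM.
- Hopkins, Shi, Steurer (2015). Tensor principal component analysis via sum-of-squares proofs. COLT.
- Mao, Wein (2021). Optimal spectral recovery of a planted vector in a subspace. Preprint.
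- Wang, Gu, Ning, Liu (2015). High dimensional EM algorithm. NeurIPS.
- Wang, Guo, Li, Xu (2020). Robust high dimensional expectation maximization algorithm via trimmed hard thresholding. arXiv:2010.09576.
- Xu, Caramanis, Mannor (2010). Principal component analysis with contaminated data. arXiv:1002.4658.

## Appendix A. Auxiliary Lemmas

For polynomials, $f\sqsubseteq g$ means that $g-f$ is a sum of squares modulo the equations of Definition 3. All such relations below have degree at most $4t$, so they imply $\tilde{\mathbb E}f\le\tilde{\mathbb E}g$. The Cauchy–Schwarz inequality and inequalities between quadratic forms are of this type. Also $(\tilde{\mathbb E}fg)^2\le\tilde{\mathbb E}f^2\,\tilde{\mathbb E}g^2$.

For a random variable $W$, we write $W\prec B$ if $\|W\|_{L^m}\le C(m\log(nd))^CB$ for all $m\ge2$. This relation is preserved by sums, by products of boundedly many factors, and by maxima of $(nd)^C$ terms. It implies $\mathbb E|W|\le\ell B$, and $|W|\le\ell B$ with probability at least $1-(nd)^{-10}$. The $\sigma_i$ denote independent random signs.

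For a uniformly random subset $I$ of the indices,
$$\sum_{i\ne j}B_{ij}=4\,\mathbb E_I\sum_{i\in I,\,j\notin I}B_{ij}.\tag{3}$$
So to bound the moments of the left side, it suffices to treat each fixed $I$.

**Lemma 1** (matrix Rosenthal and Khintchine inequalities; see Chen, Gittens and Tropp 2012, Appendix A). *Let $W_i$ be independent positive semidefinite matrices and $B_i$ fixed symmetric matrices, all of size $p$. For $m\ge2$ and $m'=m+\log p$,*
$$\Big(\mathbb E\big\|\textstyle\sum W_i\big\|^m\Big)^{1/m}\le C\big\|\sum\mathbb EW_i\big\|+Cm'\big(\mathbb E\max_i\|W_i\|^m\big)^{1/m},$$
$$\Big(\mathbb E\big\|\textstyle\sum\sigma_iB_i\big\|^m\Big)^{1/m}\le C\sqrt{m'}\,\big\|\sum B_i^2\big\|^{1/2}.$$

**Lemma 2.** *For a polynomial $f$ of degree $j$ and $m\ge2$, we have $\|f(X)\|_{L^m}\le C_jm^{j/2}\|f(V)\|_{L^2}$. In particular, $\|\langle H_j(X),W\rangle\|_{L^m}\le C_jm^{j/2}\|W\|_F$ for every fixed tensor $W$.*

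*Proof.* Write $f(x)=\sum_{a\le j}h_a(\langle x,\beta^*\rangle)f_a(x^\perp)$, where $x^\perp$ is the part of $x$ orthogonal to $\beta^*$. Then $\deg f_a\le j-a$, and orthogonality gives $\|f_a(V^\perp)\|_{L^2}\le\|f(V)\|_{L^2}$. Apply Gaussian hypercontractivity to $f_a$, the bound $\|h_a(Z)\|_{L^m}\le Cm^{a/2}$, and the independence of $Z$ and $V$. ∎

**Lemma 3.** *Let $1\le j\le t$, $u_i=\langle X_i,v\rangle$, and $\varphi_i=\varphi(Y_i)\in[-1,1]$. Then*
$$\mathbb E\sup_{\tilde{\mathbb E}\in\mathcal M}\Big|\frac1n\sum_i\sigma_i\varphi_i\tilde{\mathbb E}h_j(u_i)\Big|$$
*is at most $\ell s^{j/2}/\sqrt n$. For $j\ge2$ it is also at most $\ell(d^{j/4}/\sqrt n+d^{j/2}/n)$.*

*Proof.* Since $v_a=\xi_av_a$, Cauchy–Schwarz bounds the entrywise norm:
$$\|\tilde{\mathbb E}v^{\otimes j}\|_1\le(\tilde{\mathbb E}\|\xi\|^{2j}\,\tilde{\mathbb E}\|v\|^{2j})^{1/2}=s^{j/2}.$$
Each entry of $\sum_i\sigma_i\varphi_iH_j(X_i)$ is $\prec\sqrt n$. This proves the first bound.

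For the second, we treat each monomial of $h_j$ separately. Expanding $u^a$ in Hermite polynomials gives $u_i^a=\langle\Phi_i,\Psi\rangle$. Here $\Phi_i=(H_0(X_i),\dots,H_a(X_i))$, and $\Psi$ is a vector of polynomials in $v$ with $\|\Psi\|^2$ constant modulo $\|v\|^2=1$. Lemmas 1 and 2 give
$$\|\Phi_i\|^2\prec d^a,\qquad\big\|\textstyle\sum_i\Phi_i\Phi_i^T\big\|\prec n+d^a.\tag{4}$$
Let $B_i$ be symmetric matrices, independent of the signs being summed, with $\|B_i\|\prec B$. The Khintchine inequality yields
$$\big\|\textstyle\sum_i\sigma_i\Phi_i\Phi_i^T\otimes B_i\big\|\prec B\sqrt{d^a(n+d^a)}.\tag{5}$$
Taking $B_i=\varphi_i$ handles the monomials $u^{2a}$, and hence even $j$.

For odd $j\ge3$ and $2a+1\le j$,
$$\Big(\sum_i\sigma_i\varphi_iu_i^{2a+1}\Big)^2\sqsubseteq\Big\|\sum_i\sigma_i\varphi_iu_i^{2a}X_i\Big\|^2=\sum_i\varphi_i^2\|X_i\|^2u_i^{4a}+(\Psi\otimes\Psi)^T\Omega(\Psi\otimes\Psi),$$
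where
$$\Omega=\sum_{i\ne i'}\sigma_i\sigma_{i'}\varphi_i\varphi_{i'}\langle X_i,X_{i'}\rangle\,\Phi_i\Phi_i^T\otimes\Phi_{i'}\Phi_{i'}^T.$$
By (4) with $2a$ in place of $a$, the first term contributes $\prec d(n+d^{2a})$, uniformly over $\mathcal M$. Since $\langle X_i,X_{i'}\rangle\prec\sqrt d$, identity (3) and two uses of (5) give $\|\Omega\|\prec\sqrt d\,d^a(n+d^a)$. Both contributions are $\prec nd^{j/2}+d^j$. Take square roots and divide by $n$. ∎

**Lemma 4.** *Let $A_1,\dots,A_m$ be i.i.d. $p\times r$ matrices, with $m,p,r\le(nd)^C$. Suppose that $\langle A_1,W\rangle\prec\|W\|_F$, with the same constants for every fixed $W$. Let $\Gamma$ have $(i,j)$ block $A_j^TA_i$ for $i\ne j$, and zero diagonal blocks. Then*
$$\|\Gamma\|\prec m+\sqrt{mpr}+r\sqrt p.$$
*Moreover, for every index set $J$,*
$$\Big\|\sum_{i\in J}b_iA_iv\Big\|^2\sqsubseteq\sum_{i\in J}b_i^2\big(\|A_iv\|^2+\|\Gamma\|\,\|v\|^2\big).\tag{6}$$
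*Relation (6) uses none of the equations of Definition 3.*

*Proof.* Set $b_i=0$ outside $J$. The off-diagonal terms on the left of (6) equal $(b\otimes v)^T\Gamma(b\otimes v)$, which proves (6).

By (3), it suffices to bound the submatrix with block rows $R_i=[A_j^TA_i]_{j\notin I}$ for $i\in I$. Its squared norm is $\|\sum_{i\in I}R_i^TR_i\|$, and the $R_i$ are independent given $(A_j)_{j\notin I}$.

For a block vector $\omega=(\omega_j)$, coordinate $a$ of $R_i\omega$ is $\langle A_i,\sum_jA_je_a\omega_j^T\rangle$. Hence
$$\mathbb E_{A_i}\|R_i\omega\|^2\le\ell\,\Big\|\sum_j\operatorname{vec}(A_j)\omega_j^T\Big\|_F^2\le\ell\,\Big\|\sum_j\operatorname{vec}(A_j)\operatorname{vec}(A_j)^T\Big\|\,\|\omega\|^2.$$
By Lemma 1, the last operator norm is $\prec m+pr$.

Next, $\|R_i\|^2=\|\sum_jA_j^TA_iA_i^TA_j\|$. Given $A_i$, the summands are independent. Each has conditional expectation of norm at most $\ell\|A_i\|_F^2\prec pr$, and each has norm at most $\|A_i^TA_j\|_F^2\prec pr^2$. Lemma 1 gives $\|R_i\|^2\prec mpr+pr^2$.

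A final use of Lemma 1 gives $\|\sum_iR_i^TR_i\|\prec m(m+pr)+pr^2$. ∎

The next calculation is standard in low-degree arguments.

**Lemma 5.** *For a law of $(Y,Z)$ with all moments of $Z$ finite, let $c_j=\mathbb E\zeta_j^2/j!$ and $\chi(x)=\sum_{j\ge1}c_jx^j$. Draw a random unit direction, and then $m$ samples from (1). Suppose the inner product $\rho$ of two independent directions satisfies $\mathbb E|\rho|^j\le\rho_0^j$ for $j\le\Delta$. If $m\chi(\rho_0)\le1/200$, the samples are $\Delta$-indistinguishable from samples with the same law of $Y$ and an independent standard Gaussian $X$.*

*Proof.* Expand in the orthonormal Hermite basis, conditionally on the responses. The largest squared ratio in Definition 4 is the sum, over nonconstant basis elements of degree at most $\Delta$, of their expected squared conditional means. Using $\mathbb E[H_j(X)\mid Y,\beta^*]=\zeta_j\beta^{*\otimes j}$ and $c_0=1$, this sum equals
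$$\sum_{1\le j_1+\dots+j_m\le\Delta}c_{j_1}\cdots c_{j_m}\,\mathbb E\rho^{j_1+\dots+j_m}\le(1+\chi(\rho_0))^m-1\le0.01.\qquad∎$$

## Appendix B. Omitted Proofs

### B.1 Proof of Theorem 1

**Lemma 6.** *For every $y_i$ and every $|u_i|\le R$, some $b_i$ with $|b_i|\le CR^{t/2}$ makes $\phi_i\ge-C\kappa\ge-M$.*

*Proof.* If $t=k$, then $T\ge0$ and $h_k$ is bounded below.

Let $t>k$, write $u=u_i$, and take $b_i=h_q(u)/(\kappa+R^{t-k-2}u^2)$. Since $R^{t-k-2}u^2\le|u|^{t-k}$,
$$\pi_i\ge\frac{5h_q(u)^2}{\kappa+|u|^{t-k}}\ge0.$$
For bounded $u$ this already gives $\phi_i\ge-C\kappa$. When $|u|$ exceeds a constant, we have $|h_k(u)|\le\frac54|u|^k$, $h_{2k-t}(u)\ge\frac34u^{2k-t}$ and $h_q(u)^2\ge\frac34u^t$. With $x=|u|^{t-k}/\kappa$, it follows that
$$\phi_i+\kappa\mathbf 1\{2k=t\}\ge|u|^k\Big(-\frac54+\frac3{4x}+\frac{15}4\cdot\frac x{1+x}\Big)\ge0.$$
For the last inequality, use the second term if $x\le3/5$ and the third otherwise. ∎

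**Lemma 7.** *Let $t>k$ and $n\ge\ell N$, and evaluate the $\pi_i$ on the clean sample. With probability at least $0.97$, $\sum_i(\tilde{\mathbb E}\pi_i)_+\le\delta n$ for all $\tilde{\mathbb E}\in\mathcal M$.*

*Proof.* Completing the square gives $\pi_i\sqsubseteq5h_q(u_i)^2/\kappa$. The polynomial $h_q^2$ is a combination of $h_0,h_2,\dots,h_t$. By symmetrization, Lemma 3 and Markov's inequality, with probability $0.99$ every $\tilde{\mathbb E}\in\mathcal M$ satisfies
$$\frac1n\sum_i\tilde{\mathbb E}h_q(u_i)^2\le C_1+\ell\min\Big\{\frac{s^{t/2}}{\sqrt n},\ \frac{d^{t/4}}{\sqrt n}+\frac{d^{t/2}}n\Big\}.\tag{7}$$
Here $C_1$ depends only on $P$. Our choice of $\kappa$ ensures $5C_1/\kappa\le\delta/2$ and $1/\kappa\le1/\kappa_1+\ell\epsilon$.

*Case $k\ge2$.* We have $D^{t/4}/(\kappa\sqrt n)\le\ell\sqrt{N/n}$. So (7) suffices if $D=s^2$ or $n\ge d^q$.

Otherwise $D=d$ and $d\le n<d^q$, with $q\ge2$. Regard $A_i=H_q(X_i)$ as a $d^{q-1}\times d$ matrix, so that $h_q(u_i)=\langle v^{\otimes(q-1)},A_iv\rangle$. By Lemmas 2 and 4, $\|\Gamma\|\le\ell\sqrt{nd^q}$ with high probability. The Hermite recurrence reads
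$$A_iv=u_iH_{q-1}(X_i)-(q-1)\operatorname{Sym}\big(v\otimes H_{q-2}(X_i)\big).$$
Thus, with high probability, $\|A_iv\|^2\sqsubseteq\ell(d^{q-1}u_i^2+d^{q-2})$ for all $i$.

Both $d^{q-2}$ and $d^{q-1}R^{k+2-t}$ are at most $\ell d^{k/2}$. So (6) gives, for every $J$,
$$\Big(\sum_{i\in J}b_ih_q(u_i)\Big)^2\sqsubseteq\Theta\sum_{i\in J}b_i^2(\kappa+R^{t-k-2}u_i^2),\qquad\Theta=\ell\Big(\frac{\sqrt n\,d^{t/4}}\kappa+d^{k/2}\Big).$$
Let $w\ge0$ be the value of $\tilde{\mathbb E}$ on the sum on the right. Then
$$\sum_{i\in J}\tilde{\mathbb E}\pi_i\le5(2\sqrt{\Theta w}-w)\le5\Theta\le\delta n.$$
Take $J=\{i:\tilde{\mathbb E}\pi_i>0\}$.

*Case $k=1$.* It suffices to prove
$$\frac1n\sum_i\tilde{\mathbb E}u_i^2\le C_1+\ell\min\Big\{\Big(\frac{s\sqrt D}n\Big)^{1/2},\ \sqrt{\frac dn}+\frac dn\Big\},\tag{8}$$
because this minimum, multiplied by $1/d+\epsilon$, is $O(\sqrt{N/n})$. By (7), only the first bound in the range $\sqrt d<s\le n<d$ remains.

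Write the data matrix as $\mathbf V+\psi\beta^{*T}$, where $\mathbf V$ has i.i.d. standard Gaussian columns $g_1,\dots,g_d\in\mathbb R^n$ and $\|\psi\|^2\prec n$. Define the polynomials
$$\omega=\mathbf Vv,\qquad W=\|\omega\|^2,\qquad F=\sum_a\xi_a\langle g_a,\omega\rangle^2.$$
Since $W=\sum_av_a\xi_a\langle g_a,\omega\rangle$, Cauchy–Schwarz gives $W^2\sqsubseteq F$.

Apply Lemma 4 to the $d$ matrices $A_a=g_ag_a^T-I_n$. With high probability $\|\Gamma\|\le\ell n\sqrt d$, and $\|A_a\omega\|^2\sqsubseteq\ell n\langle g_a,\omega\rangle^2+2W$ for all $a$. Substituting $(\xi,\omega)$ for $(b,v)$ in (6) gives
$$(F-sW)^2=\Big\langle\omega,\sum_a\xi_aA_a\omega\Big\rangle^2\sqsubseteq\ell nWF+\ell sn\sqrt d\,W^2.$$
Now use $F^2\sqsubseteq2(F-sW)^2+2s^2W^2$ and $2\ell nWF\sqsubseteq F^2/2+2\ell^2n^2W^2$. Since $s^2\le n^2\le sn\sqrt d$, we obtain $F^2\sqsubseteq\ell sn\sqrt d\,W^2$. Therefore
$$(\tilde{\mathbb E}W^2)^2\le(\tilde{\mathbb E}F)^2\le\tilde{\mathbb E}F^2\le\ell sn\sqrt d\;\tilde{\mathbb E}W^2,$$
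so $\tilde{\mathbb E}W\le\ell(sn\sqrt d)^{1/2}$. Finally $\sum_iu_i^2\sqsubseteq2W+2\|\psi\|^2$, which proves (8). ∎

**The good event.** Let $\bar f_i$ be $\tilde{\mathbb E}f_i$ evaluated on the $i$-th clean sample, and put $m(\tilde{\mathbb E})=\tilde{\mathbb E}\langle\beta^*,v\rangle^k$. We claim that with probability at least $0.98$, for all $\tilde{\mathbb E}\in\mathcal M$,
$$\Big|\frac1n\sum_i\bar f_i-\lambda m(\tilde{\mathbb E})\Big|\le\delta,\qquad\frac1n\sum_i(|\bar f_i|-M)_+\le\delta.\tag{9}$$

Fix $\tilde{\mathbb E}$. By (2) and $2k-t<k$ in the case $t>k$, the mean of $\bar f_i$ is $\lambda m(\tilde{\mathbb E})$. Since $\|\tilde{\mathbb E}v^{\otimes j}\|_F\le1$, Lemma 2 gives $\|\bar f_i\|_{L^p}\le C\kappa p^{k/2}$. Taking $p=\lceil\log(\kappa/\delta)\rceil$ shows that
$$\mathbb E(|\bar f_i|-M)_+\le M^{1-p}\,\mathbb E|\bar f_i|^p\le\delta/1000.$$

By Lemma 3, the Rademacher complexity of the class $\{\bar f\}$ is at most $\ell\sqrt{N/n}$. For the term of degree $2k-t$, this uses $\kappa\le CD^{(t-k)/4}$. The map $x\mapsto(|x|-M)_+$ is 1-Lipschitz and vanishes at zero. Symmetrization, the contraction inequality and Markov's inequality now give (9).

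We also have $\epsilon M\le\delta$. If $\kappa\le C/\delta$, this follows from $\epsilon\le\epsilon_0$. Otherwise it follows from $\epsilon\kappa\le\log^{-k}(nd)$ and $\kappa\le d$, since $n$ exceeds a large constant.

From now on assume (9), the conclusion of Lemma 7, and $\max_i\|X_i\|\le R$. Together these hold with probability at least $0.9$.

**The trimming step.** Let $\mathcal G$ and $\mathcal B$ be the untouched and the replaced indices. By (9) and Lemma 7, $\sum_{\mathcal G}w_i\tau_i\le2\delta n$ in every round. So each update removes at least as much weight from $\mathcal B$ as from $\mathcal G$, and $\sum_{\mathcal G}(1-w_i)\le\epsilon n$ throughout. Each update sets a positive weight to zero, so there are at most $n$ updates.

The clean sample thus loses total weight at most $2\epsilon n$, counting the replaced points. By (9), for all $\tilde{\mathbb E}\in\mathcal M$,
$$\Big|\frac1n\sum_{\mathcal G}w_i\bar f_i-\lambda m(\tilde{\mathbb E})\Big|\le2\delta+2\epsilon M\le4\delta.\tag{10}$$

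**The last maximization step.** Consider evaluation at the following point. Take $v=\beta^*$, and let $\xi$ indicate a set of size $s$ containing its support. Choose $b_i$ by Lemma 6 for outliers of positive weight, and $b_i=0$ otherwise. This functional lies in $\mathcal M$. By (10), its objective divided by $n$ is at least $\lambda-4\delta-\epsilon M\ge\lambda-5\delta$.

At the maximizer $\tilde{\mathbb E}$, the indices in $\mathcal G$ contribute at most $\lambda m(\tilde{\mathbb E})+5\delta$, by (10) and Lemma 7. By the stopping rule, those in $\mathcal B$ contribute at most $\epsilon M+4\delta\le5\delta$. Hence $m(\tilde{\mathbb E})\ge1-15\delta/\lambda$.

**Rounding.** Put $x=\langle\beta^*,v\rangle$. Since $1-x^2=\|v-x\beta^*\|^2$, we have $x^{2k}\sqsubseteq x^2$. So $\tilde{\mathbb E}x^2\ge m(\tilde{\mathbb E})^2\ge1-\delta'$, where $\delta'=30\delta/\lambda$.

The matrix $\tilde{\mathbb E}vv^T$ is positive semidefinite with trace one, so its eigenvalues after the first sum to at most $\delta'$. Therefore $\langle\hat\beta,\beta^*\rangle^2\ge1-2\delta'$, and $\min_\pm\|\hat\beta\pm\beta^*\|^2\le4\delta'\le\eta^2$. ∎

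### B.2 Proof of Theorem 2

If $s\le\sqrt d$, Theorem 1 applies. If $s>\sqrt d$ and $n\ge d$, multiplying $n\ge d$ by $n\ge\ell^2\epsilon^2d$ gives $n\ge\ell\epsilon d$, and it applies again. So assume $\ell(s+\epsilon^2d)\le n<d$, and run Algorithm 2.

Let $\mathcal G$ be the untouched indices; with high probability they all survive step 1. Let $\mathcal B$ be the outliers that survive step 1, and let $\Pi$ project onto the span of $(g_i)_{i\in\mathcal B}$. With high probability:

- (a) $\|K_{\mathcal G\mathcal G}\|\le\Lambda$.
- (b) $|\sum_{j\in\mathcal G}K_{ij}|\le\Lambda$ for all $i\in\mathcal G$.
- (c) $\big|\sum_{j\in\mathcal G}K_{ij}-|\mathcal G|\lambda\langle g_i,\beta^*\rangle\big|\le\Lambda$ for all $i\in\mathcal B$.
- (d) $\|\sum_{j\in\mathcal G}\Pi g_jg_j^T\Pi\|\le\ell n$.

Statement (a) is Lemma 4 with $r=1$. For (b) and (c), condition on $g_i$. The terms with $j\ne i$ are then independent, with mean $\lambda\langle g_i,\beta^*\rangle$ and sub-Gaussian norm at most $CR$. For (b) we also use $|\langle g_i,\beta^*\rangle|\le\ell$. Statement (d) follows from Lemma 1, since $\operatorname{rank}\Pi\le n$. Obliviousness is what justifies this conditioning in (c) and (d).

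**Step 2.** Let $\theta$ be the eigenvalue of $e$, so $|\theta|=\|K_{SS}\|>2\Lambda$. The eigenvector equation and (a) give
$$|\theta|\,\|e_{\mathcal G}\|\le\Lambda\|e_{\mathcal G}\|+|\theta|\,\|e_{\mathcal B}\|.$$
Thus $\|e_{\mathcal B}\|^2\ge1/5$, and each deletion removes an outlier with probability at least $1/5$. The expected number of deletions is at most $5\epsilon n$. With probability $0.99$ there are at most $500\epsilon n$.

**Step 3.** Let $r=K_{SS}\mathbf 1$ for the final $S$. On the rows in $S$,
$$r=K_{S,\mathcal G}\mathbf 1-K_{S,\mathcal G\setminus S}\mathbf 1+K_{S,\mathcal B\cap S}\mathbf 1.\tag{11}$$
On the rows in $\mathcal G$, the last two vectors have Euclidean norm at most $C\Lambda\sqrt{\epsilon n}$, by (a) and $\|K_{SS}\|\le2\Lambda$. By (b), step 3 therefore removes at most $C\epsilon n$ clean points.

Let $\varsigma_i=\operatorname{sign}\langle g_i,\beta^*\rangle$ on $\mathcal B\cap S'$, and $\varsigma_i=0$ elsewhere. Both $|\varsigma^Tr|$ and $|\varsigma^TK_{S,\mathcal B\cap S}\mathbf 1|$ are at most $2\Lambda\epsilon n$. By (d),
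$$|\varsigma^TK_{S,\mathcal G\setminus S}\mathbf 1|\le\Big\|\sum_i\varsigma_ig_i\Big\|\,\Big\|\Pi\sum_{j\in\mathcal G\setminus S}g_j\Big\|\le\sqrt{\epsilon n(R^2+2\Lambda)}\,\sqrt{\ell\epsilon n^2}\le\ell\epsilon n\sqrt{nd}.$$
Taking the inner product of (11) with $\varsigma$ and using (c), we get
$$\frac1n\sum_{i\in\mathcal B\cap S'}|\langle g_i,\beta^*\rangle|\le\ell\epsilon\sqrt{d/n}\le\delta.\tag{12}$$

**Step 4.** For $k=1$, the proof of (9) used only $\|\tilde{\mathbb E}v\|_2\le1$ and $\|\tilde{\mathbb E}v\|_1\le\sqrt s$. So (9) holds for the clean values $\langle g_i,v\rangle$, uniformly over the feasible set, with the present $M$.

After division by $n$, the clean survivors therefore contribute $\lambda\langle\beta^*,v\rangle\pm C\delta$ to the objective. The outliers contribute at most $\epsilon M\le\delta$ at every $v$. By (12), they contribute at least $-\delta$ at $v=\beta^*$. So the maximizer satisfies $\langle\hat\beta,\beta^*\rangle\ge1-C\delta$, and hence $\|\hat\beta-\beta^*\|^2\le2C\delta$. This $C$ does not depend on $\delta$, so decreasing $\delta$ by a constant factor finishes the proof. ∎

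### B.3 Proof of Theorem 3

**The overlap.** Let $\rho$ be the inner product of two independent draws of $\beta^*$. By Hoeffding's comparison of sampling with and without replacement, for $|x|\le s$,
$$\mathbb Ee^{x\rho}\le\big(1+\tfrac sd(\cosh(x/s)-1)\big)^s\le e^{x^2/d}.$$
Hence $\mathbb Ee^{\sqrt D|\rho|}\le2e$. Put $\rho_0=C'\Delta/\sqrt D$ for a large constant $C'$, so that $\mathbb E|\rho|^j\le\rho_0^j$ for $j\le\Delta$. Put
$$\Xi=\min\{\rho_0^k,\ \rho_0^t/\epsilon^2\}.$$
By choosing $c$ small in the hypothesis, we can make both $\rho_0$ and $n\Xi$ smaller than any given constant.

**Cancelling one moment.** Let $k\le j<t$, and let $C_0$ be a large constant.

- If $j$ is odd, then $j=t-1$. For $\varsigma=\pm1$, let $L_j=C_0/\epsilon$ and $\nu^0=L_j^{-j}\mathcal N(\varsigma L_j,1)$.
- If $j$ is even, then $j=k=t-2$. Let $\varsigma=1$, $L_j=\sqrt{C_0/\epsilon}$ and $\nu^0=\frac12L_j^{-j}\big(\mathcal N(L_j,1)+\mathcal N(-L_j,1)\big)$.

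Put $m_a=\int h_a\,d\nu^0$. The mean of $h_a$ under $\mathcal N(x,1)$ is $x^a$. So $m_j=\varsigma$, and $|m_a|\le\epsilon/C_0$ for $0\le a<j$. For even $j$, also $m_{j+1}=0$.

Let $\gamma=\mathcal N(0,1)$. Fix bounded functions $\psi_a$ with $\int\psi_ah_{a'}\,d\gamma=\mathbf 1\{a=a'\}$ for $0\le a,a'<t$. They exist because the $h_a$ are linearly independent on $[-1,1]$. Define
$$\nu_{j,\varsigma}=\nu^0+\Big(\frac{C\epsilon}{C_0}-\sum_{1\le a<j}m_a\psi_a\Big)\gamma.$$
For a suitable $C$ depending only on $t$, this is a nonnegative measure of mass $O(\epsilon/C_0)$, and
$$\int h_a\,d\nu_{j,\varsigma}=\varsigma\,\mathbf 1\{a=j\}\qquad(1\le a<t).$$

**The corrupted law.** Define $J\subseteq\{k,\dots,t-1\}$ as follows. An odd $j$ belongs to $J$ if $\rho_0\le\epsilon^2$, and an even $j$ belongs to $J$ if $\rho_0\le\epsilon$. Add to $P$ the measure
$$P_Y(dy)\sum_{j\in J}|\zeta_j(y)|\;\nu_{j,-\operatorname{sign}\zeta_j(y)}(dz),$$
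and normalize to obtain $\tilde P$. For even $j$ only $\varsigma=1$ is needed, because then $\zeta_j\le0$. The added mass is at most $\epsilon/100$ when $C_0$ is large.

Let $c_a$ and $\chi$ be as in Lemma 5 for $\tilde P$, and let $c_a(P)$ be the coefficients of $P$. Then $c_a=0$ for $1\le a<k$ and for $a\in J$, and $c_a\le c_a(P)$ for the other $a<t$. For $a\ge t$,
$$c_a\le C\Big(c_a(P)+e_a+\sum_{j\in J}\frac{L_j^{2(a-j)}}{a!}\Big).$$
Here $e_a$ comes from the bounded densities, and $\sum_ae_a\le C$ by Bessel's inequality. Sub-Gaussianity gives $c_a(P)\le C^a$. For regular $P$ we also have $\sum_ac_a(P)<\infty$.

For $j\in J$ we have $L_j^{2(t-j)}\le C/\epsilon^2$ and $L_j^2\le C/\rho_0$. Summing the series gives
$$\chi(x)\le C\sum_{\substack{k\le a\le t\\ a\notin J}}x^a+C\,\mathbf 1\{J\ne\emptyset\}\,\frac{x^t}{\epsilon^2}e^{Cx/\rho_0}.$$
This holds for $0\le x\le c$, and for all $0\le x\le1$ if $P$ is regular. By the definition of $J$, each $a$ in the first sum has $\rho_0^a\le\Xi$. If $J\ne\emptyset$, then $\Xi=\rho_0^t/\epsilon^2$. So, in the same range of $x$,
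$$\chi(x)\le C\,\Xi\,e^{Cx/\rho_0},\tag{13}$$
with $C$ independent of $C'$. Lemma 5 now proves part 1.

**Statistical queries.** For $C'$ large, (13) and $\mathbb Ee^{\sqrt D|\rho|}\le2e$ give $\|\chi(|\rho|)\|_{L^\Delta}\le C\Xi$. By the Hermite expansion, the centered likelihood ratios of two directions have inner product $\chi(\rho)$ under the null.

Fix a query $f$, with null mean $p_0$ and mean $p_\beta$ under direction $\beta$. Suppose $p_0$ is not a valid answer for $\beta$. Then
$$\operatorname{Var}_0f\le p_0(1-p_0)\le p_\beta(1-p_\beta)+|p_\beta-p_0|<2n(p_\beta-p_0)^2.$$
Let $\mathcal A$ be the set of such $\beta$ with a given sign of $p_\beta-p_0$, and suppose it is nonempty. Averaging over $\mathcal A$, and applying Cauchy–Schwarz and then Hölder, gives
$$\frac1{2n}\le\mathbb E[\chi(|\rho|)\mid\beta,\beta'\in\mathcal A]\le\Pr(\mathcal A)^{-2/\Delta}\,C\Xi.$$
Thus $\Pr(\mathcal A)\le(2Cn\Xi)^{\Delta/2}\le2^{-\Delta}/20$.

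Fix the algorithm's randomness and run it on the null answers. By a union bound, all these answers are valid with probability at least $0.9$ over $\beta^*$. The output of this run does not depend on $\beta^*$, so its expected squared correlation with $\beta^*$ is $1/d$. This proves part 2. ∎

### B.4 Proof of Theorem 4

We describe the $n\times d$ data matrix by its columns. Under the null they are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma=I_n+\mathbf 1\mathbf 1^T/d$.

**The adversary.** Choose a uniformly random set $\mathcal B$ of $m=\epsilon n$ rows, and put
$$\theta=\frac{\epsilon\mathbf 1-\mathbf 1_{\mathcal B}}{\sqrt{n\epsilon(1-\epsilon)}},\qquad\alpha^2=\frac{n(1-\epsilon)}\epsilon.$$
Then $\|\theta\|=1$, $\theta\perp\mathbf 1$, and $\alpha\theta_i=1$ for $i\notin\mathcal B$. Given $\mu$ and $\mathcal B$, let the columns be independent, with column $a$ distributed as
$$\mathcal N\Big(\alpha\mu_a\theta,\ \ I_n+\frac{\mathbf 1\mathbf 1^T}d-\frac{\alpha^2\theta\theta^T}d\Big).\tag{14}$$
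This covariance is positive semidefinite because $\alpha^2\le n/\epsilon\le d$.

On the rows outside $\mathcal B$, the mean in (14) is $\mu_a\mathbf 1$ and the two rank-one terms cancel. These rows are therefore exactly i.i.d. $\mathcal N(\mu,I_d)$. The adversary keeps them, and draws the rows in $\mathcal B$ from their conditional law under (14). This last step is where it must see the data.

**Reduction to Lemma 5.** Multiply every column by $\Sigma^{-1/2}$. This map fixes $\theta$ and preserves polynomial degrees. The null becomes standard Gaussian.

Under the alternative, given $\theta$, the columns become $d$ i.i.d. samples from model (1) in $\mathbb R^n$. The direction is $\theta$, there is no response, and
$$Z=\alpha\mu_a+\mathcal N(0,1-\alpha^2/d).$$
Put $p=s/d$ and $L=\alpha/\sqrt s$, so that $\alpha^2/d=pL^2$. For a standard Gaussian $g$, the formula $h_j(z)=\mathbb E(z+\mathrm ig)^j$ gives
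$$\mathbb Eh_j(Z)=\mathbb E\big(\alpha\mu_a+\mathrm i\sqrt p\,Lg\big)^j.$$
This vanishes for $j=1,2,3$. For $j\ge4$ its modulus is at most $p(CL)^j\sqrt{j!}$. Hence $\chi(x)\le p^2\sum_{j\ge4}(CL^2x)^j$.

Two independent directions have overlap
$$\rho=\frac{|\mathcal B\cap\mathcal B'|-\epsilon m}{m(1-\epsilon)}.$$
Hoeffding's comparison and Bernstein's inequality give $\|\rho\|_{L^j}\le C(\sqrt{j/n}+j/m)$. The hypotheses imply $\epsilon^2\ge1/\sqrt d\ge1/n$, so $m\ge\sqrt n$. We may therefore take $\rho_0=C\Delta/\sqrt n$.

Finally, $L^2\le n/(\epsilon s)$, so
$$dp^2(CL^2\rho_0)^4\le\frac{C\Delta^4n^2}{\epsilon^4s^2d}\le Cc^2.$$
Since $dp^2=s^2/d\ge1$, this also shows that $CL^2\rho_0\le1/2$ for small $c$. Summing the geometric series gives $d\,\chi(\rho_0)\le1/200$. Lemma 5 completes the proof. ∎
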